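\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\def\BZ{\operatorname{Bz}}
\def\PGI{\operatorname{PGI}}
\def\Jo{\operatorname{Jo}}
\def\DP{\operatorname{DP}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\one{\mathbf{1}}
\def\I{\mathrm{I}}
\def\II{\mathrm{II}}

\begin{document}

\title[What remains of local monotonicity]{What remains of local monotonicity:\\
strict Public Good rankings in large weighted games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Holler's Public Good index counts the minimal winning coalitions that contain a player. It may place a
player above another one of larger weight. We determine how far this can go. If the number $n$ of players
is large enough, then a strict ranking of the players is the Public Good ranking of some weighted game with
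weights $w_1\ge\dots\ge w_n$ if and only if the three weakest players appear in their natural order.

Freixas and Kurz proposed to repair the index by mixing it with the Banzhaf index. If the raw Banzhaf index
receives a rational share $\alpha<1$, we prove the same characterization for all $n\ge n_0(\alpha)$, with
$\lfloor(3-\alpha)/(1-\alpha)\rfloor$ in place of three. The games can be chosen proper and with almost
equal weights.

For irrational $\alpha$, and for mixtures of the Johnston and Deegan-Packel indices, we prove a weaker
statement. Monotonicity holds among the same number of weakest players, and every strict ranking that
respects this restriction occurs among the weakest players of a larger weighted game.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
In many committees the members hold different numbers of votes, and a proposal passes when its supporters
reach a quota. A power index assigns a number to each member. Often the first thing one wants to know is
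the order of these numbers. For the Banzhaf index \cite{banzhaf} and the Johnston index \cite{johnston} a
larger weight never gives a smaller value, see e.g.\ \cite{fmp}. This property is called \emph{local
monotonicity}. It fails for the Public Good index \cite{holler,hollerpackel} and for the Deegan-Packel index
\cite{deeganpackel}, which take only minimal winning coalitions into account.

The meaning of this failure is disputed. Felsenthal and Machover \cite{fm} consider it a reason to reject an
index. Holler and Napel \cite{hollernapel} argue that it carries information about the voting rule, and Kurz
\cite{kurzcriteria} asks what this information is. The literature contains examples of violations, and classes
of games in which the Public Good index is locally monotonic \cite{fk,hollernapel,hos}. To our knowledge it
does not say which violations are possible.

Freixas and Kurz \cite{fk} studied the mixture $P^\alpha=\alpha\BZ+(1-\alpha)\PGI$ of the raw Banzhaf and
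Public Good indices. They showed that local monotonicity on all weighted games with $n$ players requires
$\alpha\ge(n-3)/(n-1)$, and they conjectured that this bound is exact. So every fixed $\alpha<1$ fails in some
large game. One may still hope that the failures are limited. For instance, a mixture with $90$ percent
Banzhaf index might never place the strongest player last, or might invert only a small share of all pairs.

We show that there are no such limits, by determining all strict rankings that occur. Put
$k=\lfloor(3-\alpha)/(1-\alpha)\rfloor$. A short counting argument shows that $P^\alpha$ is always monotonic
among the $k$ weakest players. Our main result, Theorem~\ref{thm_main}, states that for rational $\alpha<1$ and
sufficiently large $n$ there is no other restriction. Every strict ranking of all $n$ players that keeps the
$k$ weakest in their natural order is induced by $P^\alpha$ in some proper weighted game. Thus the Public Good
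index produces exactly $n!/6$ strict rankings, and a Banzhaf share of $90$ percent secures the order of the $21$
weakest players and nothing else. For irrational $\alpha$, and for mixtures of the Johnston and Deegan-Packel
indices, we obtain the same answer only if additional stronger players are allowed
(Proposition~\ref{prop_pattern}).

Related questions have been studied for other indices. Friedman, McGrath and Parker \cite{friedman} and Freixas
and Pons \cite{freixaspons} determined the achievable hierarchies for the desirability relation and for the
Banzhaf and Shapley-Shubik indices. There the issue is the pattern of ties. Saari and Sieberg \cite{saari} showed
that different indices can rank the players of one game in many ways, whereas we fix the index and the order of
the weights. The inverse problem, see e.g.\ \cite{kurzinverse}, asks for a game with given power values, but it
does not prescribe the order of the weights.

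The difficulty in Theorem~\ref{thm_main} is that there are no spare players. Whoever serves to adjust the values
of the others must also end up in a prescribed position. We borrow three tools. Adding up objects that each
affect a single comparison is in the spirit of McGarvey \cite{mcgarvey}. Weights on widely separated scales are
familiar from the knapsack problem \cite{karp}. Finally, we use a matrix rounding theorem of Doerr, Friedrich,
Klein and Osbild \cite{doerr}.

Section~\ref{sec_notation} fixes the notation. Section~\ref{sec_weakest} treats the weakest players and states
the main theorem. In Section~\ref{sec_equal} we compute $P^\alpha$ for a family of games with almost equal weights.
In Section~\ref{sec_matrix} we select coalitions that produce a given ranking, and in Section~\ref{sec_weights} we
find weights that single out exactly these coalitions. Section~\ref{sec_conclusion} lists what remains open.

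\section{Notation, games and rankings}
\label{sec_notation}

\noindent
The set of players is $N=[n]=\{1,\dots,n\}$. We write $S+i$ for $S\cup\{i\}$, $S-i$ for $S\setminus\{i\}$, and
$x(S)$ for $\sum_{i\in S}x_i$. The incidence vector of $S$ is $\one_S$, and $\one$ is the all-ones vector.

\begin{definition}
A \emph{simple game} divides the subsets of $N$ into winning and losing coalitions, such that $N$ wins,
$\emptyset$ loses, and supersets of winning coalitions win. It is \emph{proper} if any two winning coalitions
intersect. It is \emph{weighted}, written $[q;w_1,\dots,w_n]$, if there are $q>0$ and $w_i\ge0$ such that $S$ wins
exactly when $w(S)\ge q$. It is \emph{ordered} if $S+i$ wins whenever $S+j$ wins, for all $i<j$ outside $S$.
\end{definition}

So the ordered games are the complete simple games, with players numbered by decreasing desirability
\cite{isbell}. Weighted games with $w_1\ge\dots\ge w_n$ are ordered.

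A member of a winning coalition is \emph{decisive} if the coalition loses without this member. A winning coalition is
\emph{minimal} if all its members are decisive. In an ordered game it suffices to test the last member. The raw
Banzhaf index $\BZ_i$ is the number of coalitions in which $i$ is decisive. The raw Public Good index $\PGI_i$ is the
number of minimal winning coalitions containing $i$. If each of these coalitions is counted with the reciprocal of
its number of decisive members, we obtain the raw Johnston index $\Jo_i$ and the raw Deegan-Packel index $\DP_i$,
respectively. Throughout the paper $0\le\alpha<1$ and
\[
 P^\alpha=\alpha\BZ+(1-\alpha)\PGI,\qquad \widetilde P^\alpha=\alpha\Jo+(1-\alpha)\DP,
\]
\[
 \beta=\frac{1+\alpha}{1-\alpha},\qquad
 k=\lfloor\beta\rfloor+2=\left\lfloor\frac{3-\alpha}{1-\alpha}\right\rfloor .
\]

\begin{definition}
A \emph{ranking} is a strict linear order of the players. A vector $p$ \emph{induces} it if $p_i>p_j$ whenever $i$
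is ranked above $j$. A ranking is \emph{admissible} if it places $i$ above $j$ whenever $n-k<i<j\le n$.
\end{definition}

\section{Monotonicity among the weakest players}
\label{sec_weakest}

\begin{lemma}
\label{lemma_gap}
Consider an ordered game and a player $j<n$, and put $\ell=n-j-1$. Let $D$ be the family of all
$T\subseteq N\setminus\{j,j+1\}$ such that $T+j$ wins and $T+(j+1)$ loses. Then
\[
 P^\alpha_j-P^\alpha_{j+1}\ge(1-\alpha)(\beta-\ell)|D|,\qquad
 \widetilde P^\alpha_j-\widetilde P^\alpha_{j+1}\ge(1-\alpha)(\beta-\ell)\sum_{T\in D}\frac1{|T|+1}.
\]
\end{lemma}

\begin{proof}
Let $T\subseteq N\setminus\{j,j+1\}$. If $j+1$ is decisive in $T+(j+1)$, then $j$ is decisive in $T+j$, and the latter
coalition has no more decisive members than the former. If $j+1$ is decisive in $T+j+(j+1)$, then so is $j$. The
remaining coalitions in which $j$ is decisive are $T+j$ and $T+j+(j+1)$ for $T\in D$. Each has at most $|T|+1$
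decisive members. Hence $\BZ_j-\BZ_{j+1}=2|D|$ and $\Jo_j-\Jo_{j+1}\ge\sum_{T\in D}2/(|T|+1)$.

Call a minimal winning coalition \emph{unmatched} if exchanging $j$ and $j+1$ does not give a minimal winning
coalition. Only these affect the differences for $\PGI$ and $\DP$. Let $S+(j+1)$ be unmatched, where $j,j+1\notin S$.
Then $S+j$ wins, and it still wins without its last member $e$. Since $S$ loses, we have $e>j+1$, and $T=S-e$ lies in
$D$. We charge $S+(j+1)$, which has $|T|+2$ members, to $T$.

If $T$ contains a player after $j+1$, there are at most $\ell-1$ choices for $e$. Otherwise there are at most $\ell$
choices, and $T+j$ is an unmatched minimal winning coalition that counts for $j$. In both cases $T$ contributes at
least $1-\ell$ to $\PGI_j-\PGI_{j+1}$ and at least $(1-\ell)/(|T|+1)$ to $\DP_j-\DP_{j+1}$. Finally,
$2\alpha+(1-\alpha)(1-\ell)=(1-\alpha)(\beta-\ell)$.
\end{proof}

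\begin{corollary}
\label{cor_necessary}
In every ordered game, $P^\alpha_i\ge P^\alpha_j$ and $\widetilde P^\alpha_i\ge\widetilde P^\alpha_j$ whenever
$n-k<i<j\le n$.
\end{corollary}

For $n\ge3$ we have $k\ge n$ exactly if $\alpha\ge(n-3)/(n-1)$, so the corollary contains the upper bound conjectured
in \cite{fk}. Our main result is its converse.

\begin{theorem}
\label{thm_main}
For every rational $\alpha\in[0,1)$ there is an $n_0(\alpha)$ such that the following statements are equivalent for
every ranking of $n\ge n_0(\alpha)$ players.
\begin{enumerate}
\item The ranking is admissible.
\item It is induced by $P^\alpha$ in some ordered simple game.
\item It is induced by $P^\alpha$ in some proper weighted game with $w_1>\dots>w_n>0$.
\end{enumerate}
In {\rm(3)} the ratio $w_1/w_n$ can be taken arbitrarily close to $1$.
\end{theorem}

Thus exactly $n!/k!$ rankings occur. Some lower bound on $n$ is needed, because every game with three players has two
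equivalent players. The implication (3)$\Rightarrow$(2) is trivial, and (2)$\Rightarrow$(1) is
Corollary~\ref{cor_necessary}. Sections~\ref{sec_equal}--\ref{sec_weights} prove (1)$\Rightarrow$(3). We first treat the
much easier case in which extra players may be added.

\begin{proposition}
\label{prop_pattern}
Let $\alpha\in[0,1)$ be real. For every admissible ranking of $m\ge k$ players there is an ordered weighted game in
which $P^\alpha$ induces this ranking on the $m$ last players. The same holds for $\widetilde P^\alpha$.
\end{proposition}

\begin{proof}
Take weights $2>u_1>\dots>u_m>1$. Let $v_q$ be the game $[q;u_1,\dots,u_m]$ with $h$ added veto players, where $h\ge2$
is large. For $j<m$, by gap $j$ we mean the value of the player of weight $u_j$ minus that of the player of weight
$u_{j+1}$. For the two quotas $u_j$ and $u([m])-u_{j+1}$ all gaps other than gap $j$ vanish by symmetry.

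Let $q=u_j$ and $\ell=m-j-1$. This is a variant of the game $[2;2,1,\dots,1]$ used in \cite{fk}. Player $j$ is decisive
in $\ell+2$ coalitions, of which one is minimal. Player $j+1$ is decisive in $\ell$ coalitions, all minimal. So for
$P^\alpha$ and $\widetilde P^\alpha$, gap $j$ equals
\[
 (1-\alpha)(\beta-\ell)\qquad\text{and}\qquad\frac{\ell+(1-\alpha)(\beta-\ell)}{h+1}-\frac{\ell}{h+2},
\]
respectively. Both are negative if $j\le m-k$ and $h$ is large. For $q=u([m])-u_{j+1}$, player $j$ lies in all minimal
winning coalitions and player $j+1$ does not, so gap $j$ is positive. Hence a sum of gap vectors of such games comes
within bounded distance of any vector whose last $k-1$ entries are positive. So there are quotas $q_1,\dots,q_t$ such
that the sum of the values in $v_{q_1},\dots,v_{q_t}$ induces the given ranking.

To realize this sum in one game, add $2t$ players to the $m$ original ones. The $\nu$th has weight
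$\Lambda^2+\nu\Lambda-q_\nu$ if $\nu\le t$ and $\Lambda^2+\nu\Lambda$ otherwise. Take the quota $2\Lambda^2+(2t+1)\Lambda$,
and then add $h-2$ veto players. For large $\Lambda$, an original player can be decisive only if the new members of the
coalition are the veto players and a pair $\{\nu,2t+1-\nu\}$ with $\nu\le t$. These $h$ members are then decisive too,
and the remaining quota is $q_\nu$. So the values add up as required.
\end{proof}

\section{Games with almost equal weights}
\label{sec_equal}

\noindent
From now on $\alpha$ is rational and $Q=P^\alpha/(1-\alpha)=\frac{\beta-1}2\BZ+\PGI$. We fix integers $c>k$ and $K$ with
\begin{equation}
\label{eq_balance}
 K+1=(\beta+1)(c+1),\qquad\text{so that}\qquad\binom K{c+1}=\beta\binom Kc .
\end{equation}
Put $m=n-K$. The players $m+1,\dots,n$ form the \emph{tail}, which we identify with $[K]$. For
$\emptyset\ne U\subseteq[K]$ define a number $g(U)$ and a vector $f(U)\in\mathbb Q^K$ by
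\[
 g(U)=K-\max U-\beta,\qquad
 f_j(U)=\begin{cases}g(U)&\text{if }j\in U,\\1&\text{if }j>\max U,\\0&\text{otherwise.}\end{cases}
\]
For a family $\cF$ of such sets, $g(\cF)$ and $f(\cF)$ denote the sums over its members. Every $(e+1)$-set arises
exactly once by appending a larger element to an $e$-set. So the family of all $e$-subsets of $[K]$ has
\[
 f=\gamma_e\one,\qquad g=\binom K{e+1}-\beta\binom Ke=\gamma_e+\gamma_{e+1},
\]
where $\gamma_e=\binom{K-1}e-\beta\binom{K-1}{e-1}$. By \eqref{eq_balance}, the family of all $c$-subsets has $g=0$ and
$f=\gamma\one$, where $\gamma=\gamma_c=-\gamma_{c+1}=\frac\beta c\binom{K-1}{c-1}>0$.

Let $r=K-k\ge c+2$, $Y=[r]$ and $Z=[K]\setminus Y$. We give $j\in Y$ the \emph{cost} $u_j=2^j$, and $j\in Z$ the cost
$u_j=2^{r+2}+(j-r)/k^2$.

\begin{definition}
The \emph{state} with threshold $\tau\in\mathbb R$ is the family of all $c$-subsets $U$ of $[K]$ with $u(U)>\tau$. It is
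\emph{full} if it contains all $c$-subsets.
\end{definition}

\begin{lemma}
\label{lemma_formula}
Let $1\le s\le m$, $x_1>\dots>x_m$ and $\theta\in\mathbb R$. For each $s$-subset $T$ of $[m]$ let $\cF_T$ be the state with
threshold $x(T)-\theta$. There are a weighted game and a number $Q_0$ such that
\[
 Q_i=Q_0+\sum_{T\ni i}g(\cF_T),\qquad Q_{m+j}=Q_0+\sum_Tf_j(\cF_T)-\gamma\binom{m-1}{s-1}
\]
for all $i\in[m]$ and $j\in[K]$. Its winning coalitions have at least $s+c$ members. Its weights are positive and
strictly decreasing, and $w_1/w_n$ can be taken arbitrarily close to $1$.
\end{lemma}

\begin{proof}
Put $\sigma=s+c$ and $x_{m+j}=-\Lambda-u_j$. Take the weights $w_i=\Lambda'+x_i$ and the quota
$\sigma\Lambda'+\theta-c\Lambda$, where first $\Lambda$ and then $\Lambda'$ is chosen large. Coalitions with more than
$\sigma$ members win, and those with fewer lose. A coalition of size $\sigma$ wins if it has fewer than $c$ tail players
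and loses if it has more. If it consists of $T\subseteq[m]$ and a $c$-subset $U$ of the tail, it loses exactly if
$U\in\cF_T$.

Let $\mathcal L$ be the family of losing coalitions of size $\sigma$. The minimal winning coalitions are the other
coalitions of size $\sigma$ and the coalitions $S+e$ with $S\in\mathcal L$ and $e>\max S$. Moreover, $\BZ_i$ is twice the
number of winning coalitions containing $i$, minus the number of all winning coalitions. So, up to a term that does not
depend on $i$, the value $Q_i$ equals
\[
 \sum_{S\in\mathcal L,\ i\in S}(n-\max S-\beta)+\bigl|\{S\in\mathcal L:\max S<i\}\bigr| .
\]
The coalitions with exactly $c$ tail players give the two sums in the statement. Those with $e>c$ tail players give
$\binom m{\sigma-e}\gamma_e$ to each tail player and $\binom{m-1}{\sigma-e-1}(\gamma_e+\gamma_{e+1})$ to each other player.
The difference of these amounts adds up to
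\[
 \sum_{e>c}\left(\binom{m-1}{\sigma-e}\gamma_e-\binom{m-1}{\sigma-e-1}\gamma_{e+1}\right)
 =-\gamma\binom{m-1}{s-1}.\qedhere
\]
\end{proof}

The point of \eqref{eq_balance} is now visible. A set $T$ whose state is empty or full contributes nothing to the first
$m$ players, and at most shifts the tail as a whole. We will put almost all sets $T$ into these two states. The next
lemma shows what the other states can do. Write $\Delta_j=f_j-f_{j+1}$ and $\Delta=(\Delta_1,\dots,\Delta_{K-1})$, and
extend $f$, $g$, $\Delta$ linearly to formal combinations of states.

\begin{lemma}
\label{lemma_states}
\begin{enumerate}
\item Every vector in $\mathbb Q^{K-1}$ whose last $k-1$ entries are non-negative is the value of $\Delta$ on a
non-negative rational combination of states.
\item Some non-negative rational combination of states has $\Delta=0$ and $g\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
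Call $U\in\cF$ \emph{critical at $j$} if $j+1\in U$, $j\notin U$ and $U-(j+1)+j\notin\cF$. A set containing both or
neither of $j$ and $j+1$ has $\Delta_j=0$. If $j+1\in U$ and $j\notin U$, then $\Delta_j(U)=-g(U)$ and
$\Delta_j(U-(j+1)+j)=g(U)$. Since costs increase, every state satisfies
\begin{equation}
\label{eq_critical}
 \Delta_j(\cF)=\sum_{U\text{ critical at }j}(\beta-K+\max U).
\end{equation}
The cost orders the sets first by $|U\cap Z|$ and then by $u(U\cap Y)$. So the sets with a given trace $V=U\cap Y$ are
consecutive, and the sets that come after them form a state $\cF[V]$. Call a state \emph{coarse} if membership depends
only on the trace. Coarse states have $\Delta_i=0$ for all $i>r$.

(1) For $1\le e\le c$ and $j\le r$ let $V_{e,j}=\{j-e+1,\dots,j\}$ if $j\ge e$, and $V_{e,j}=[e+1]-(j+1)$ otherwise. The
$e$-subsets of $Y$ that cost at most as much as $V_{e,j}$ are the $e$-subsets of $[j]$ in the first case, and the sets
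$[e+1]-i$ with $j<i\le e+1$ in the second. So for $e\in\{c-k,c\}$ the coarse state $\cF[V_{e,j}]$ is invariant under
permutations of $[j]$, and it has $\Delta_i=0$ for $i<j$.

For $e=c$ the set $V_{c,j}-j+(j+1)$ is critical at $j$. Every set $U$ critical at $j$ has $\max U\le r+1$, so its term in
\eqref{eq_critical} is at most $\beta-k+1<0$. Thus $\Delta_j<0$. For $e=c-k$ and $j<r$ the set
$(V_{e,j}\cup Z)-j+(j+1)$ is critical at $j$, and all members of the state contain $Z$. Thus $\Delta_j>0$. For $j=r$ the
coarse state of all supersets of $Z$ has $\Delta_r>0$ and $\Delta_i=0$ for $i<r$.

For $r<j<K$ put $U_0=[c-k+1]\cup Z$ and take the state with threshold $u(U_0-(j+1))$. The only set critical at $j$ is
$U_0-j$, and no set is critical at any other $i>r$. So $\Delta_j=\beta$, and $\Delta_i=0$ for the other $i>r$.

We first match the last $k-1$ entries of the given vector with these last states. Then we correct the entries
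$j=1,\dots,r$ in turn with coarse states.

(2) Suppose not. By the proof of (1), for every coarse state $\cF$ some non-negative combination of coarse states has
$\Delta=-\Delta(\cF)$. By assumption it has $g=-g(\cF)$. Hence $g$ vanishes on every rational combination of coarse
states on which $\Delta$ vanishes. So there is a $\lambda\in\mathbb Q^K$ with $\lambda([K])=0$ such that
$g=\langle\lambda,f\rangle$ on coarse states. If a $c$-set $U$ contains or avoids $Z$, then $\{U\}$ is the difference of two
coarse states, so $g(U)=\langle\lambda,f(U)\rangle$.

For $U\supseteq Z$ this says $\lambda(U)=1$. As $0<c-k<r$, the vector $\lambda$ has a constant value $\lambda_0$ on $Y$, and
$-(K-c)\lambda_0=1$. For $U\subseteq Y$ with $\max U=j$ it says $K-j-\beta=(K-j-\beta)c\lambda_0-j\lambda_0$. Comparing $j=c$
with $j=c+1$ gives $(c+1)\lambda_0=1$. So $\lambda_0$ is both negative and positive, a contradiction.
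\end{proof}

\section{A matrix of coalitions}
\label{sec_matrix}

\noindent
Fix an admissible ranking. All constants below depend only on $\alpha$ and on the ranking of the tail, for which there
are at most $K!$ possibilities. We assume that $n$ is large in terms of these constants. Put
\[
 \rho=\tfrac{\sqrt5-1}2\approx0.618,\qquad\eta=10^{-2},\qquad\varepsilon=10^{-5},
\]
\[
 \delta=(\log n)^{-6},\qquad J=\lceil3\log_2n\rceil,\qquad h=\lfloor\sqrt{\log n}\rfloor .
\]
We will build a matrix whose columns are the players in $[m]$. Each row describes a family of $s$-sets that are to
receive a common state. By Lemma~\ref{lemma_formula}, the values of the players will then be weighted column sums.

\subsection*{The rows}
Let $\cF^*$ be a state with maximal $|g|$. We choose a finite list of states, with repetitions, and let $\Gamma_0$ and
$F_0$ be the sums of $g$ and $f$ over this list and two further copies of $\cF^*$. We can arrange that $\Gamma_0\ne0$, that
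$F_0$ induces the prescribed ranking of the tail, and that any two entries of $F_0/|\Gamma_0|$ differ by less than
$\varepsilon/2$. To see this, start with a combination from Lemma~\ref{lemma_states}(1) and add a large multiple of the
combination from (2). Then clear denominators, and repeat the list so often that the two copies of $\cF^*$ do no harm.
We order the list so that the states with $g=0$ come first.

Fix $\varepsilon_1\in(0,\varepsilon/4)$ smaller than the distance between any two entries of $F_0/|\Gamma_0|$. Fix an integer
$C\ge2$ with $|g(\cF^*)|\le C|g(\cF)|$ for all states with $g(\cF)\ne0$. Fix an integer $R>20C$ with
$R\varepsilon_1|\Gamma_0|>6|g(\cF^*)|$.

The rows come in \emph{stages} of $R$ rows. All rows $l$ of a stage have the same state $\cF_l$, the same \emph{exponent}
$\kappa_l$, and the same \emph{value} $G_l=2^{\kappa_l}g(\cF_l)$. First there is one stage with exponent $J$ for each entry
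of the list. Then there are stages with state $\cF^*$ and exponents $J,J-1,\dots,0$. A row is \emph{main} if
$2^{\kappa_l}\ge\delta2^J$, and \emph{fine} otherwise. Put
\[
 \Gamma=\sum_{l\text{ main}}G_l,\qquad F=\sum_l2^{\kappa_l}f(\cF_l),\qquad\widehat G=2^J|g(\cF^*)| .
\]
As $n\to\infty$ we have $\Gamma/(R2^J)\to\Gamma_0$ and $F/(R2^J)\to F_0$. So $|\Gamma|$ and $\sum_l|G_l|$ have order $n^3$, and
$\widehat G/|\Gamma|$ tends to a positive limit below $\varepsilon_1/6$. The absolute values of the fine rows add up to
$O(\delta|\Gamma|)$.

\subsection*{The columns}
Let $\omega=100C$, and let $t'=O(\log n)$ be the number of fine rows. We cut $[m]$ into consecutive intervals, in this
order:
\begin{itemize}
\item the \emph{head} $H=[h]$;
\item $2t'$ \emph{selectors} of $\omega$ players each;
\item for every row $l$, $\kappa_l$ \emph{switches} of $4\omega$ players each, which we say are owned by $l$;
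\item the \emph{body}, which consists of all remaining players.
\end{itemize}
Only $O(\log^2n)$ players lie outside the body. A switch has two \emph{positions}: its $2\omega$ middle players, and its
other $2\omega$ players. Switches will make row $l$ stand for $2^{\kappa_l}$ sets of equal weight.

The head will allow us to give each main row its own state. It has to be very small, so all fine rows share one part in
the head, and the selectors tell them apart. Accordingly, the \emph{head rows} are the main rows together with three
auxiliary rows $*$, $\I$, $\II$. These three have value $0$ and form an additional first stage. Row $*$ is the common part
of the fine rows. Rows $\I$ and $\II$ will adjust the number of sets with the full state. There are $t=O(\log\log n)$ head
rows, and we write $G\in\mathbb R^t$ for the vector of their values. Let $\cD$ be the set of all $d\in\{0,\pm1\}^t$ with at
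most three non-zero entries and $|\langle G,d\rangle|\ge\widehat G$. It has $O(t^3)$ elements.

\begin{lemma}
\label{lemma_target}
There is a vector $y\in\mathbb R^n$ that induces the given ranking and has the following properties.
\begin{enumerate}
\item $y_{m+j}=F_j/|\Gamma|$ for $j\in[K]$, and any two entries differ by at most $\varepsilon$.
\item Any two entries differ by at least $n^{-2}$. They differ by at least $(\log n)^{-4}$ unless both belong to the body.
\item There are pairwise distinct players $i_d,i'_d\in H$, $d\in\cD$, with
$y_{i'_d}-y_{i_d}=\langle G,d\rangle/|\Gamma|$.
\end{enumerate}
\end{lemma}

\begin{proof}
The tail entries cut the real line into $K+1$ intervals. Truncate the two outer ones to length $\varepsilon_1$. The ranking
tells us in which interval each of the other players must lie. Some interval receives at least $h/(K+1)\ge2|\cD|$ head
players. In it we choose, for each $d\in\cD$, two points with difference $\langle G,d\rangle/|\Gamma|$. The absolute value of
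this difference lies between a positive constant and $\varepsilon_1/2$. We then choose further points until every interval
has as many points as it has head players. All points can be kept at distance at least $h^{-2}$ from each other and from
the ends of the intervals, since each choice has to avoid only a set of measure $O(1/h)$. Assign the points to the head
players according to the ranking.

Next insert the players of the selectors and switches, equally spaced in the gaps to which they belong. All gaps now have
length $\Omega((\log n)^{-3})$. Finally insert the body players, equally spaced in the middle thirds of their gaps.
\end{proof}

Let $\bar y=O(1)$ be the mean of $y$ over the body, and put $\pi_i=\rho+\operatorname{sgn}(\Gamma)(y_i-\bar y)$ for $i\in N$.
Then $|\pi_i-\rho|\le\varepsilon$, the mean of $\pi$ over the body is $\rho$, and $\Gamma\pi$ induces the given ranking. Our aim
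is to make $Q_i-Q_0$ close to $\Gamma\pi_i$.

\subsection*{Rounding}
We use the following part of \cite[Theorem~1]{doerr}. Every matrix with entries in $[0,1)$ can be rounded to a
$0$-$1$ matrix in such a way that every column sum, and the sum over every initial segment of a row, changes by less
than $1$.

\begin{lemma}
\label{lemma_round}
Let $X$ be a matrix with entries in $[0.1,0.9]$. Let its rows be divided into stages with values $G^{(1)},\dots,G^{(\nu)}$,
where $|G^{(\mu)}|\le C|G^{(\mu+1)}|$ for all $\mu<\nu$. Suppose that every stage of non-zero value has between $R/2$ and $R$
rows. Then there is a $0$-$1$ matrix $A$ with
\[
 \Bigl|\sum_lG_l(A_{li}-X_{li})\Bigr|\le|G^{(\nu)}|\quad\text{for all }i,\qquad
 \Bigl|\sum_{i\le j}(A_{li}-X_{li})\Bigr|\le3C\quad\text{for all }l,j.
\]
If all row sums of $X$ are integers, then $A$ has the same row sums.
\end{lemma}

\begin{proof}
Round the stages one after the other by the cited theorem. Suppose that rounding stage $\mu<\nu$ lowers its $i$th column
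sum by $\chi_i$. If $G^{(\mu)}\ne0$, add $\chi_iG^{(\mu)}/(R'G^{(\mu+1)})$ to the $i$th entry of each of the $R'$ rows of the next
stage, before that stage is rounded. This restores the weighted column sums, so only the error of the last stage remains.

We have $|\chi_i|<1$ and $|\sum_{i\le j}\chi_i|\le R$. So the correction changes entries by less than $2C/R<0.1$, and initial
segments of rows by at most $2C$. If the row sums of a stage are integers, rounding preserves them. Then $\sum_i\chi_i=0$,
and the correction preserves the row sums of the next stage.
\end{proof}

Outside the body we mostly apply this lemma in one way, which we call \emph{filling} an interval of columns. The rows are
the head rows if the interval lies in $H$, and the main rows otherwise. At most three rows have prescribed entries in
$[0,1]$. In column $i$ we give all other rows a common entry, chosen so that the weighted column sum is $\Gamma\pi_i$. This
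entry differs from $\pi_i$ by at most $3\widehat G/(|\Gamma|-3\widehat G)\le\varepsilon$. Then we round the rows that are not
prescribed. The result satisfies
\begin{equation}
\label{eq_fill}
 \sum_{l\text{ main}}G_lA_{li}=\Gamma\bigl(\pi_i+O(\delta)\bigr).
\end{equation}
Since $0.1\,\omega>6C$, no rounded row is constant on $\omega$ consecutive columns of the interval.

\subsection*{The head}
The next lemma finds head columns with the right weighted sums, whose rows are the only solutions of a knapsack equation
with decreasing coefficients.

\begin{lemma}
\label{lemma_head}
There are a $0$-$1$ matrix $A$ of size $t\times h$, with rows $\one_{H_l}$, and numbers $a_1>\dots>a_h>0$ and $b$ with the
following properties.
\begin{enumerate}
\item Equation \eqref{eq_fill} holds for all $i\in H$.
\item The rows are linearly independent, and the $H_l$ are exactly the sets $S\subseteq H$ with $a(S)=b$.
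\item $|H_\I|\ge|H_l|+h/10$ for all $l\ne\I$.
\item Let $\Phi(p)$ be the probability that $a(S)<b$ when $S$ contains each head player independently with probability
$p$. Then $\Phi(p)=1-p^2+O(\delta)$, uniformly for $|p-\rho|\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A_i$ for column $i$ and $e_l$ for the unit vectors of $\mathbb R^t$. For $d\in\cD$ fill the single column $i_d$,
prescribing $0$ where $d$ is $1$ and $1$ where $d$ is $-1$. Put $A_{i'_d}=A_{i_d}+d$. By Lemma~\ref{lemma_target}(3) this
column also satisfies \eqref{eq_fill}. Fill columns $1$ and $2$ if they are not yet defined. We call these $O(t^3)$ columns
\emph{fixed}.

Let $\Pi v=v-(\langle G,v\rangle/\Gamma)\one$ be the projection onto $G^\perp$ along $\one$, and put $\zeta=\Pi(A_1+A_2)$. The
entries of $\zeta$ and of $\Pi e_l$ have absolute value at most $2$. Let $B=\lfloor h/(20t)\rfloor$. For each head row $l$
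choose four adjacent intervals of $B$ players, such that all $4t$ intervals are disjoint and lie in $(h/4,h/2]$. On the four
intervals of $l$ put $\xi_i=\Pi e_l$, $-\Pi e_l$, $-\Pi e_l$, $\Pi e_l$, in this order. Put $\xi_i=0$ elsewhere. Define columns
\[
 X_i=\pi_i\one+\eta(\xi_i-\zeta)\quad(i\le h/2),\qquad X_i=\pi_i\one+\tfrac14e_\I\quad(i>h/2).
\]
Their entries lie in $[0.1,0.9]$, and $\langle G,X_i\rangle=\Gamma\pi_i$. Round $X$ by Lemma~\ref{lemma_round} and use the result
for all columns that are not fixed. Then (1) holds, and every entry of $\sum_{i\le j}(A_i-X_i)$ is $O(t^3)$ for all $j$. The
$\xi_i$ add up to $0$, and the entries of $\zeta$ differ by at most $2$. So $|H_\I|-|H_l|\ge h/8-\eta h-O(t^3)$, which gives (3).

For $h/4<j\le h/2$ consider the non-increasing vector $a^{(j)}=\eta j\one_{\{1,2\}}+\one_{[j]}$. Modulo multiples of $\one$ we
have, entry by entry,
\[
 Aa^{(j)}\equiv\eta\sum_{i\le j}\xi_i+O(t^3).
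\]
If $j$ ends the first or the third interval of row $l$, the right side is congruent to $\pm\eta Be_l+O(t^3)$. Since
$B/t^4\to\infty$, every non-zero vector has a positive inner product with one of these $2t$ vectors. So their non-negative
combinations cover $\mathbb R^t$. Hence we can add a non-negative combination of the $a^{(j)}$ to
$a^{(\lfloor h/2\rfloor)}+h^{-2}(h,h-1,\dots,1)$ so that the image under $A$ is a multiple of $\one$. We divide by the total
coefficient of the $a^{(j)}$, which is at least $1$, and obtain a strictly decreasing vector
\[
 a=M\one_{\{1,2\}}+\tilde a\quad\text{with}\quad\eta h/4\le M\le\eta h/2,\quad0<\tilde a_i<2,\quad Aa=b\one .
\]
Taking the inner product of $Aa$ with $G$ and using (1) gives
\begin{equation}
\label{eq_b}
 |b-\rho\,a(H)|\le2\varepsilon\,a(H)\le6\varepsilon h .
\end{equation}
In particular $b>0$. So the image of $A$ contains $\one$, and therefore also the $2t$ vectors above. Thus the rows are
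independent.

Perturb $\tilde a$ by a small generic element of the kernel of $A$. All properties obtained so far persist. Now $a(S)=b$ is
possible only if $\one_S=\sum_l\lambda_l\one_{H_l}$ for some $\lambda$, and then $\sum_l\lambda_l=1$. Comparing columns $i_d$ and
$i'_d$ shows that $\langle\lambda,d\rangle\in\{0,\pm1\}$ for all $d\in\cD$.

Consider the stage with state $\cF^*$ and exponent $J$. For distinct rows $l,l'$ of this stage, $e_l$ and $e_l+e_{l'}$ lie in
$\cD$. So on this stage $\lambda$ takes values in $\{0,\pm1\}$, and it takes each of $\pm1$ at most once. Hence the stage has a row
$o$ with $\lambda_o=0$. If $d'\in\{0,\pm1\}^t$ has at most two non-zero entries and $d'_o=0$, then one of $d'\pm e_o$ lies in $\cD$.
So $\lambda_l$ and $\lambda_l\pm\lambda_{l'}$ lie in $\{0,\pm1\}$ for all distinct head rows $l,l'$. Thus $\lambda$ has only one
non-zero entry, and (2) follows.

For (4), Hoeffding's inequality shows that $|\tilde a(S)-p\,\tilde a(H)|\le M/10$ except with probability
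$e^{-\Omega(h)}=O(\delta)$. In that case \eqref{eq_b} gives
\[
 \bigl|a(S)-b-M\bigl(|S\cap\{1,2\}|-2\rho\bigr)\bigr|\le M/10+8\varepsilon h<0.14\,M .
\]
As $1.23<2\rho<1.24$, we then have $a(S)<b$ exactly if $S$ does not contain both $1$ and $2$.
\end{proof}

We can now choose $s$. By Lemma~\ref{lemma_formula}, the number of sets with the full state has to be very close to
$\binom{m-1}{s-1}$. Let $W_0$ be the number of $s$-subsets $T$ of $[m]$ with $a(T\cap H)<b$, and let
$n_l=\binom{m-h}{s-|H_l|}$ be the number of those with $T\cap H=H_l$.

\begin{lemma}
\label{lemma_size}
There is an integer $s=(\rho+O(\delta))m$ with
\[
 \binom{m-1}{s-1}-W_0=\bigl(\tfrac12+o(1)\bigr)n_\I\qquad\text{and}\qquad\sum_{l\ne\I}n_l=o(n_\I).
\]
\end{lemma}

\begin{proof}
Put $\mu_l(p)=p^{|H_l|}(1-p)^{h-|H_l|}$. For $|p-\rho|\le\varepsilon$ we have $3^{-h}\le\mu_l(p)\le0.7^h$, and
Lemma~\ref{lemma_head}(3) gives $\sum_{l\ne\I}\mu_l\le t(2/3)^{h/10}\mu_\I=o(\mu_\I)$. The number $\rho$ is a simple root of
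$1-p^2-p$. By Lemma~\ref{lemma_head}(4) and continuity there is a $p=\rho+O(\delta)$ with $\Phi(p)+\mu_\I(p)/2=p$.

Take $s=\lfloor pm\rfloor$. For each $S\subseteq H$, the proportion of $s$-sets $T$ with $T\cap H=S$ is
$p^{|S|}(1-p)^{h-|S|}(1+O(h^2/n))$. Also $\binom{m-1}{s-1}/\binom ms=p+O(1/n)$. The claims follow because
$h^2/n=o(3^{-h})$.
\end{proof}

\subsection*{The remaining entries}
We extend the main and the fine rows to all of $[m]$. On the head, every fine row is a copy of row $*$. The $\nu$th fine row
is $1$ on the selectors $\nu$ and $2t'+1-\nu$, and $0$ on the other selectors. On a switch, the owner has all entries $1/2$, and
all other fine rows are $0$. The remaining entries of the main rows are obtained by filling each selector and each switch. So
\eqref{eq_fill} holds for all players in $[m]$ outside the body.

On the body we start with $X_{li}=\pi_i+\psi_l$ for all main and fine rows, where $\psi_l$ is chosen so that the whole row has
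sum $s$. As $\pi$ has mean $\rho$ on the body, $\psi_l=O(\delta)$. The row sums over the body are integers. So rounding by
Lemma~\ref{lemma_round} keeps all row sums equal to $s$. We call the resulting matrix $A$ again.

\begin{lemma}
\label{lemma_columns}
The numbers $p_i=\sum_lG_lA_{li}$, summed over all main and fine rows, satisfy $p_i=\Gamma(\pi_i+O(\delta))$ for all $i\in[m]$.
On the body they induce the prescribed ranking.
\end{lemma}

\begin{proof}
Outside the body use \eqref{eq_fill} and the fact that the fine rows contribute $O(\delta|\Gamma|)$. On the body the last stage
has value $g(\cF^*)$, so
\[
 p_i=\Gamma'\pi_i+\sum_lG_l\psi_l+O(1),\qquad\text{where }\Gamma'=\sum_lG_l=\Gamma(1+O(\delta)).
\]
The middle term is $O(\delta|\Gamma|)$ and does not depend on $i$. The numbers $\Gamma'\pi_i$ are in the prescribed order and differ by
at least $|\Gamma'|n^{-2}$, which tends to infinity.
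\end{proof}

Let $\cE_l$ be the family of all sets that consist of the players with $A_{li}=1$ and of one position of each switch owned by
$l$. It has $2^{\kappa_l}$ members, all of size $s$, and player $i$ lies in $2^{\kappa_l}A_{li}$ of them.

\section{Determining the weights}
\label{sec_weights}

\noindent
We first choose numbers for the players in $L=[m]\setminus H$. Given $z\in\mathbb R^L$, a \emph{class} is a maximal family of
subsets of $L$ with the same sum $z(S)$.

\begin{lemma}
\label{lemma_classes}
There is a strictly decreasing $z\in\mathbb R^L$ with the following properties.
\begin{enumerate}
\item For each main row $l$, the sets $T\cap L$ with $T\in\cE_l$ form a class.
\item The sets $T\cap L$ with $T\in\cE_l$, taken over all fine rows $l$, form one class.
\item Every class has at most $2^{O(\log^2n)}$ members.
\item Every subset of the body is alone in its class, and its sum is smaller than that of any set not contained in the body.
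\end{enumerate}
\end{lemma}

\begin{proof}
Put $z_i=m+1-i$ on the body and $z_i=2m^2-i$ on the switches. Then the two positions of each switch have the same sum. On
selector $\nu$ put $z_i=(2t'+1-\nu)\Lambda-i+\chi_\nu$. In $\sum_{i\in L}A_{li}z_i$ all fine rows have the same coefficient of
$\Lambda$. So we can choose the $\chi_\nu$, independently of $\Lambda$, to make these sums equal. For large $\Lambda$ the vector $z$ is
positive and strictly decreasing, and each entry outside the body exceeds the sum over the body.

Call the difference of the incidence vectors of the two positions of a switch a \emph{switch vector}. Let $\mathcal V$ be
spanned by the switch vectors and by the differences of fine rows, restricted to $L$. Then $z\in\mathcal V^\perp$. After a small
generic perturbation within $\mathcal V^\perp$, two sets $S,S'$ lie in the same class exactly if $\one_{S'}-\one_S\in\mathcal V$. An
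element of $\mathcal V$ is a combination of the fine rows, with coefficients $\lambda_\nu$ of sum $0$, and of the switch vectors. On
selector $\nu\le t'$ it is constant and equal to $\lambda_\nu$. If it vanishes on all selectors and switches, then it is zero. This
gives (3).

Let $S$ come from a main row. Then $\one_S$ takes both values on every selector, so all $\lambda_\nu$ are $0$. It also takes both
values on the first $\omega$ players of each switch that the row does not own. A switch vector is constant there, so these switch
vectors have coefficient $0$. Only the row's own switches can change position, which gives (1).

Let $S$ come from a fine row. Then $\one_{S'}$ is a combination of switch vectors and of fine rows, where the coefficients of the
fine rows add up to $1$. The selectors show that these coefficients are $0$ or $1$. So a single fine row occurs. As switch vectors
have entries of both signs, only the switches owned by this row can occur, and they have coefficient $\pm1/2$. This gives (2).

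If $S$ lies in the body, then all $\lambda_\nu$ are non-negative and hence $0$. Again no switch vector can occur, and (4) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
It remains to show (1)$\Rightarrow$(3). We attach numbers $\theta_l$ and $\tau_l$ to each head row. For a main row, $\theta_l$ is the
sum of its class in Lemma~\ref{lemma_classes}(1), and $\tau_l$ is a threshold of its state. For row $*$ we take the sum of the class
in Lemma~\ref{lemma_classes}(2) and a threshold of $\cF^*$. We put $\tau_\I=\tau_\II=0$. The numbers $\theta_\I$ and $\theta_\II$ will
be chosen below, different from all subset sums of $z$.

The head rows are independent, so for any $\Lambda_1$ there is an $a'\in\mathbb R^H$ with $a'(H_l)=\tau_l-\Lambda_1\theta_l$ for all $l$.
Put
\[
 x_i=\Lambda_2a_i+a'_i\quad(i\in H),\qquad x_i=\Lambda_1z_i\quad(i\in L),\qquad\theta=\Lambda_2b,
\]
where first $\Lambda_1$ and then $\Lambda_2$ is chosen large. Then $x$ is strictly decreasing, and we take the game from
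Lemma~\ref{lemma_formula}. It is proper because $s>n/2$.

Let $T$ be an $s$-subset of $[m]$. If $T\cap H$ is none of the $H_l$, then $a(T\cap H)\ne b$ by Lemma~\ref{lemma_head}(2). So $\cF_T$ is
full if $a(T\cap H)<b$, and empty otherwise. If $T\cap H=H_l$, then
\[
 x(T)-\theta=\tau_l+\Lambda_1\bigl(z(T\cap L)-\theta_l\bigr).
\]
So $\cF_T$ is full if $z(T\cap L)<\theta_l$, and empty if $z(T\cap L)>\theta_l$. By Lemma~\ref{lemma_classes}, equality holds exactly for
the members of the pairwise disjoint families $\cE_{l'}$ of the main and fine rows $l'$, and these sets have the state $\cF_{l'}$. Let $W$ be
the number of sets outside these families that have the full state. Lemma~\ref{lemma_formula} gives
\begin{equation}
\label{eq_final}
 Q_i-Q_0=p_i\quad(i\in[m]),\qquad Q_{m+j}-Q_0=F_j+\gamma\left(W-\binom{m-1}{s-1}\right).
\end{equation}

We claim that $\theta_\I$ and $\theta_\II$ can be chosen so that
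\begin{equation}
\label{eq_count}
 W=\binom{m-1}{s-1}+\left\lfloor\frac{\rho\,\Gamma-\bar y\,|\Gamma|}{\gamma}\right\rfloor .
\end{equation}
We have $W=W_0+\sum_lW_l$, where $W_l\le n_l$ counts the sets with $T\cap H=H_l$ and $z(T\cap L)<\theta_l$. The last term of
\eqref{eq_count} is $O(n^3)$, while $n_\I$ is exponential in $n$. So by Lemma~\ref{lemma_size}, equation \eqref{eq_count} asks for a
specific value of $W_\I+W_\II$, of size $(\frac12+o(1))n_\I$. As $\theta_\I$ increases, $W_\I$ runs from $0$ to $n_\I$ in steps of at most
$2^{O(\log^2n)}$, by Lemma~\ref{lemma_classes}(3). We stop at the last value that is not too large. By Lemma~\ref{lemma_classes}(4),
$W_\II$ can take every value from $0$ up to the number of $(s-|H_\II|)$-subsets of the body. This number is $2^{\Omega(n)}$, so $W_\II$
can supply the remainder. This proves the claim.

We have $\Gamma\pi_{m+j}=F_j+\rho\,\Gamma-\bar y\,|\Gamma|$. So \eqref{eq_final}, \eqref{eq_count} and Lemma~\ref{lemma_columns} show that
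\[
 Q_i-Q_0=\Gamma\bigl(\pi_i+O((\log n)^{-6})\bigr)\qquad\text{for all }i\in N .
\]
By Lemma~\ref{lemma_target}(2), $Q$ therefore orders two players as prescribed if they are not both in the body. For two body players
this is part of Lemma~\ref{lemma_columns}. Hence $P^\alpha=(1-\alpha)Q$ induces the given ranking.
\end{proof}

\section{Conclusion}
\label{sec_conclusion}

\noindent
For large weighted games we have determined which strict rankings the Public Good index can produce. The order of the weights fixes
the order of the three weakest players and imposes no other condition. This remains true for proper games whose weights are almost
equal. For the mixtures of Freixas and Kurz with a rational Banzhaf share $\alpha<1$, the number three becomes
$\lfloor(3-\alpha)/(1-\alpha)\rfloor$. So paying part of the cost of local monotonicity protects a fixed number of weak players, and gives
no further guarantee about the ranking.

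Several questions remain. Our proof needs a very large $n_0(\alpha)$, and we do not know the smallest possible value even for $\alpha=0$.
We have not treated rankings with ties, constant-sum games, or the Shift index. The exact cancellation \eqref{eq_balance} requires a
rational $\alpha$, and we have no substitute for it in the case of the Deegan-Packel index. Proposition~\ref{prop_pattern} suggests that
Theorem~\ref{thm_main} also holds for irrational $\alpha$ and for $\widetilde P^\alpha$, but we have not proved this.

\end{document}
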